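\documentclass[onecolumn,amsmath,amssymb,aps,pre,showkeys,notitlepage]{revtex4-1}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\ais}{\mathrm{AIS}}
\newcommand{\mais}{\mathrm{mAIS}}
\newcommand{\Pp}{\Pi^{\perp}}
\allowdisplaybreaks[4]

\begin{document}

\title{Free Energy Evaluation Using Marginalized Annealed Importance Sampling\\ with General Transition Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Annealed importance sampling (AIS) is a standard method for evaluating free energies, and marginalized AIS (mAIS) applies it after some of the variables have been summed out.
Yasuda and Takahashi proved that marginalization lowers the variance and the free energy bias when the transition probabilities have a particular factorized form.
This form excludes standard Gibbs sampling, and its relaxation was left as an open problem.
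This study determines the weakest condition on a transition that guarantees either conclusion: the transition must commute with the marginalization.
Under this condition, mAIS is at least as accurate as AIS for every convex loss.
Beyond it, a Hellinger-type error of mAIS is at most $(\sqrt{\kappa}+\sqrt{\kappa+1})^2$ times that of AIS, where $\kappa$ measures the violation of the condition.
This factor is optimal for every integer $\kappa$, and blocked Gibbs sampling admits $\kappa=1$ for every model and schedule.
Finally, for slow annealing with blocked Gibbs sampling, marginalizing a randomly chosen layer strictly lowers both the variance and the bias.
\end{abstract}

\keywords{free energy evaluation, annealed importance sampling, Rao--Blackwellization, lumpability, restricted Boltzmann machine}
\maketitle

\section{Introduction}
\label{sec:intro}

Many problems in statistical physics and machine learning require the free energy of a model whose partition function cannot be computed directly.
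The likelihood evaluation of a restricted Boltzmann machine (RBM) is a typical example.
\textit{Annealed importance sampling} (AIS)~\cite{Neal,Jarzynski} addresses this task by running Markov transitions along a sequence of distributions and averaging the resulting importance weights.
When a subset $\bm h$ of the variables can be summed out, AIS can be run on the remaining variables $\bm v$, as was done for RBMs in Ref.~\cite{SM}.
This method is called \textit{marginalized AIS} (mAIS).

Yasuda and Takahashi~\cite{YT} proved that marginalization increases neither the variance of the partition function estimator nor the bias of the free energy estimator.
They assumed that each transition of AIS moves $\bm v$ without referring to $\bm h$ and then redraws $\bm h$ from its conditional distribution.
They noted that standard Gibbs sampling violates this assumption, and asked whether it can be relaxed.

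Related questions have been investigated for averages under a fixed distribution.
There, conditioning (Rao--Blackwellization) can increase the variance~\cite{Geyer}, although it is known to help in several Gibbs sampling settings~\cite{LWK,BZC}.
Recently, marginal and joint Metropolis--Hastings (MH) samplers were compared in terms of mixing times and asymptotic variances~\cite{MarCo}.
For AIS itself, the error in the slow annealing limit has been identified~\cite{Sivak,Beskos,Patel}.
To our knowledge, however, the question of Ref.~\cite{YT} has remained open.

This study answers the question and extends the comparison to the Gibbs samplers that were excluded.
The following three statements are proved.
(1) A transition guarantees the advantage of mAIS, regardless of the neighboring distributions, if and only if it commutes with the marginalization. The advantage then holds for all convex losses.
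(2) Without commutation, the Hellinger-type error of mAIS is bounded by an explicit, optimal multiple of that of AIS.
A factor of $3+2\sqrt2$ suffices for blocked Gibbs sampling, and $5+2\sqrt6$ suffices for a random-scan sweep on an RBM, independently of the system size, temperature, mixing time, and schedule.
(3) For slow annealing with blocked Gibbs sampling, both inequalities of Ref.~\cite{YT} hold strictly after averaging over the choice of the marginalized layer.

Section~\ref{sec:AIS} reviews AIS and mAIS.
Section~\ref{sec:main} states the theorems, whose proofs are collected in the appendix.
Section~\ref{sec:examples} uses solvable examples to show why statements (2) and (3) take these forms.
Section~\ref{sec:summary} gives a summary and the remaining problems.

\section{Free Energy Evaluation using AIS and mAIS}
\label{sec:AIS}

Let $\bm x=(\bm v,\bm h)$ consist of $n$ variables, and let $P_k(\bm x)=e^{-E_k(\bm x)}/Z_k$, $k=0,\ldots,K$, be strictly positive distributions.
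The constant $Z_0$ is known, and the targets are $Z:=Z_K$ and $F:=-\ln Z$.
For continuous variables, sums are read as integrals and identities hold almost everywhere.

Let $T_k(\bm x'\mid\bm x)$ and $\tau_k(\bm v'\mid\bm v)$ be transition probabilities that leave $P_k(\bm x)$ and its marginal $P_k(\bm v)$ invariant, respectively.
We call $(P_k,T_k,\tau_k)$ the $k$th \textit{stage}, for $1\le k\le K-1$.
AIS generates $\bm X=(\bm x^{(1)},\ldots,\bm x^{(K)})$ by drawing $\bm x^{(1)}$ from $P_0$ and $\bm x^{(k+1)}$ from $T_k(\cdot\mid\bm x^{(k)})$.
mAIS generates $\bm V=(\bm v^{(1)},\ldots,\bm v^{(K)})$ in the same way from $P_0(\bm v)$ and $\tau_k$.
The normalized importance weights are
\begin{align*}
W&:=\prod_{k=1}^K w_k(\bm x^{(k)}), & w_k(\bm x)&:=\frac{P_k(\bm x)}{P_{k-1}(\bm x)},\\
\Lambda&:=\prod_{k=1}^K \lambda_k(\bm v^{(k)}), & \lambda_k(\bm v)&:=\frac{P_k(\bm v)}{P_{k-1}(\bm v)}.
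\end{align*}
The invariance gives $\E[W]=\E[\Lambda]=1$, and the products $ZW$ and $Z\Lambda$ contain no unknown partition function.
Hence, $N$ independent runs provide the unbiased estimators
\begin{align*}
Z_{\ais}:=\frac{Z}{N}\sum_{\mu=1}^N W_\mu,\qquad Z_{\mais}:=\frac{Z}{N}\sum_{\mu=1}^N\Lambda_\mu,
\end{align*}
together with $F_{\ais}:=-\ln Z_{\ais}$ and $F_{\mais}:=-\ln Z_{\mais}$.
Theorems 1 and 2 of Ref.~\cite{YT} state that, if
\begin{align}
T_k(\bm x'\mid\bm x)=P_k(\bm h'\mid\bm v')\tau_k(\bm v'\mid\bm v)
\label{eqn:YT}
\end{align}
at every stage, then
\begin{align}
\Var[Z_{\ais}]\ge\Var[Z_{\mais}],\qquad \E[F_{\ais}]\ge\E[F_{\mais}],
\label{eqn:two}
\end{align}
where $\Var$ denotes the variance. Both expectations are at least $F$ by Jensen's inequality.

We use operator notation and omit $k$ when a single stage is considered. Define
\begin{align*}
\langle f,g\rangle:=\sum_{\bm x}P(\bm x)f(\bm x)g(\bm x),\quad
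(Tg)(\bm x):=\sum_{\bm x'}T(\bm x'\mid\bm x)g(\bm x'),\quad
(\Pi g)(\bm v):=\sum_{\bm h}P(\bm h\mid\bm v)g(\bm x).
\end{align*}
Norms and adjoints refer to this inner product, and $\tau$ acts similarly on functions of $\bm v$.
Every invariant transition is a contraction, that is, $\|Tg\|\le\|g\|$.
The operator $\Pi$ is the orthogonal projection onto the functions of $\bm v$, and it is also the transition that redraws $\bm h$.
We write $\Pp:=I-\Pi$.
In a product of transitions, the leftmost factor is executed first; thus, equation~(\ref{eqn:YT}) reads $T=\tau\Pi$.

Every $T$ has an \textit{induced} marginal transition, defined by $\tau\Pi=\Pi T\Pi$.
It draws $\bm h$ from $P(\bm h\mid\bm v)$, applies $T$, and discards the new $\bm h$.

\section{Statistical Efficiency of mAIS for General Transitions}
\label{sec:main}

\subsection{Necessary and sufficient condition}

We say that a stage is \textit{compatible} if
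\begin{align}
T\Pi=\Pi T=\tau\Pi.
\label{eqn:compatible}
\end{align}
In terms of probabilities, this is the pair of conditions
\begin{align*}
\sum_{\bm h'}T(\bm x'\mid\bm x)=\tau(\bm v'\mid\bm v),\qquad
\sum_{\bm h}T(\bm x'\mid\bm x)P(\bm h\mid\bm v)=P(\bm h'\mid\bm v')\tau(\bm v'\mid\bm v).
\end{align*}
Both are classical: the first is strong lumpability~\cite{KS}, and the second is the intertwining relation of Rogers and Pitman~\cite{RP}.
Time reversal exchanges them (see, e.g., Ref.~\cite{Crane}), so they coincide for a reversible $T$.

\begin{theorem}
\label{theo:iff}
(a) If every stage is compatible, then
\begin{align*}
\E[\Phi(Z_{\ais})]\ge\E[\Phi(Z_{\mais})]
\end{align*}
for all $K$, all $N$, and all convex $\Phi:(0,\infty)\to\mathbb R$.
In particular, both inequalities in~(\ref{eqn:two}) hold.

(b) Let $(P,T,\tau)$ be any stage that is not compatible, and use it as the single stage for $K=2$.
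Then there exist $P_0$ and $P_2$, with $P_0/P$ and $P_2/P$ uniformly as close to one as desired, for which both inequalities in~(\ref{eqn:two}) are strictly reversed for every $N$.

(c) Suppose, in (b), that $\tau$ is the induced transition and that $T=T^*$ or $T=T\Pi$.
Then the sequence can be taken to be geometric, that is, $P_1\propto\sqrt{P_0P_2}$.
\end{theorem}
The proof is given in Appendix~\ref{app:iff}.
Part (a) is a comparison in the convex order, which was used for importance weights in a different context in Ref.~\cite{AV}.
By part (b), any condition on individual stages that guarantees either inequality in~(\ref{eqn:two}) implies compatibility.
Equation~(\ref{eqn:compatible}) is therefore the furthest possible relaxation of equation~(\ref{eqn:YT}) among such conditions.

Compatibility allows $\bm h$ to retain memory.
It holds for any invariant update of $\bm h$ alone (with $\tau=I$), including partial updates and overrelaxation.
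It also holds for the one-block MH method~\cite{KR,MarCo}, which makes a marginal MH move of $\bm v$ and redraws $\bm h$ only on acceptance.
Products and mixtures of compatible transitions are compatible.
These transitions do not satisfy equation~(\ref{eqn:YT}) in general.

\subsection{Statistical efficiency without compatibility}

Gibbs sampling is generally not compatible.
In fact, section~\ref{sec:examples} shows that the inequalities in~(\ref{eqn:two}) can then fail by an arbitrarily large factor.
A uniform comparison is nevertheless possible for the square root of the weight.
Define $B_{\ais}:=\E[\sqrt W]\in(0,1]$ and
\begin{align*}
R_{\ais}:=\frac{\E[(\sqrt W-1)^2]}{\E[(\sqrt W+1)^2]}=\frac{1-B_{\ais}}{1+B_{\ais}},
\end{align*}
and define $B_{\mais}$ and $R_{\mais}$ from $\Lambda$ in the same way.
The quantity $1-B_{\ais}$ is the squared Hellinger distance between the annealing process and its reverse process, and $R_{\ais}$ vanishes exactly when $W=1$ almost surely.

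We say that a stage $(P,T,\tau)$ has \textit{defect at most $\kappa$} if there is a compatible stage $(P,T',\tau)$ such that
\begin{align}
\langle f,(T-T')g\rangle^2\le\kappa\,\big(\|f\|^2-\|T'^{*}f\|^2\big)\big(\|g\|^2-\|Tg\|^2\big)
\label{eqn:defect}
\end{align}
for all square-integrable $f$ and $g$. The case $\kappa=0$ is compatibility.

\begin{theorem}
\label{theo:defect}
If every stage has defect at most $\kappa$, then
\begin{align}
R_{\mais}\le C_\kappa R_{\ais},\qquad C_\kappa:=\big(\sqrt{\kappa}+\sqrt{\kappa+1}\big)^2.
\label{eqn:main}
\end{align}
Moreover, with $\delta:=\min\{\E[-\ln W],\ \ln(1+\Var[W])\}$,
\begin{align}
\E\Big|\frac{Z_{\mais}}{Z}-1\Big|\le 2\sqrt{\frac{C_\kappa\delta}{N}}+2C_\kappa\delta
\label{eqn:L1}
\end{align}
for every $N$.
\end{theorem}
The proof is given in Appendix~\ref{app:defect}.
The essential point is that the defects do not accumulate over the $K-1$ stages.
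No closeness of successive distributions is assumed.
Equation~(\ref{eqn:L1}) connects the result to the criteria of Ref.~\cite{YT}: if a single AIS run has a small bias or a small relative variance, then mAIS is accurate.

\subsection{Application to Gibbs sampling}

An invariant transition $M$ is called \textit{firmly nonexpansive} if
\begin{align}
\|g-Mg\|^2\le\|g\|^2-\|Mg\|^2\quad\text{for all }g.
\label{eqn:firm}
\end{align}
Every heat-bath (Gibbs) update has this property, because it is an orthogonal projection.
So does every reversible transition with a nonnegative spectrum, and, by the parallelogram law, the lazy version $(I+M')/2$ of any invariant transition $M'$.

\begin{theorem}
\label{theo:Gibbs}
Let $\tau$ be the transition induced by $T$.

(a) If $T=M_1\cdots M_m\Pi$, where $m\ge1$ and each $M_j$ is firmly nonexpansive, then the defect is at most $m$.

(b) Suppose that the components of $\bm h$ are conditionally independent given $\bm v$.
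If $T$ consists of $\ell\ge1$ single-site Gibbs updates at sites chosen independently and uniformly from all $n$ sites, then the defect is at most $1+n/\ell$.

(c) For every $m\ge1$ and $C<C_m$, there is a finite model and a sequence of stages of the form in (a), with heat-bath updates $M_j$, for which $R_{\mais}>CR_{\ais}$.
\end{theorem}
The proof is given in Appendix~\ref{app:Gibbs}.
By part (c), the constant in equation~(\ref{eqn:main}) cannot be lowered for any positive integer $\kappa$, even within the class in (a).
The constant $C_0=1$ is attained when there is nothing to marginalize.

\subsection{Application to bipartite-type Markov random fields}

Let $\bm v$ and $\bm h$ be the two layers of a Markov random field on a bipartite graph, such as an RBM or a square-lattice Ising model.
Let $\Gamma$ be the conditional expectation given $\bm h$, which is the transition that redraws $\bm v$.
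The standard blocked Gibbs sampling is $T=\Gamma\Pi$. This transition and its induced transition are
\begin{align}
T(\bm x'\mid\bm x)=P(\bm h'\mid\bm v')P(\bm v'\mid\bm h),\qquad
\tau(\bm v'\mid\bm v)=\sum_{\bm h}P(\bm v'\mid\bm h)P(\bm h\mid\bm v).
\label{eqn:blocked}
\end{align}
This $\tau$ is the one used in Ref.~\cite{YT}.
There, it is compared with the transition $\Pi\Gamma\Pi$, which performs a third layer update so that equation~(\ref{eqn:YT}) holds.
For the standard transition, Theorems~\ref{theo:defect} and~\ref{theo:Gibbs}(a) give
\begin{align*}
R_{\mais}\le(3+2\sqrt2)\,R_{\ais}
\end{align*}
for all sizes, interactions, and schedules.
For asynchronous Gibbs sampling with $\ell=n$ and its induced transition, the factor is $C_2=5+2\sqrt6$.

For slow annealing, the variance and bias themselves can be compared, provided that both layers are considered.
Let $Z_{\rm V}$ and $F_{\rm V}$ be the mAIS estimators obtained from equation~(\ref{eqn:blocked}).
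Let $Z_{\rm H}$ and $F_{\rm H}$ be those obtained after exchanging the roles of the layers.
Both methods, like AIS, perform two layer updates per stage.

\begin{theorem}
\label{theo:slow}
On a finite sample space, let $\pi_t$, $0\le t\le1$, be a nonconstant, twice continuously differentiable path of positive distributions.
Set $P_k=\pi_{k/K}$ and use blocked Gibbs sampling. Then, as $K\to\infty$, uniformly in $N$,
\begin{align*}
\Var[Z_{\ais}]-\frac{\Var[Z_{\rm V}]+\Var[Z_{\rm H}]}{2}&=\frac{Z^2}{NK}\big(\Delta+O(K^{-1/2})\big),\\
\E[F_{\ais}]-\frac{\E[F_{\rm V}]+\E[F_{\rm H}]}{2}&=\frac{1}{2NK}\big(\Delta+O(K^{-1/2})\big),
\end{align*}
where
\begin{align*}
\Delta:=\int_0^1\Big(\|f_t^{\perp}\|^2+\frac{\|\Pi f_t\|^2+\|\Gamma f_t\|^2}{2}\Big)dt>0 .
\end{align*}
Here, $f_t:=\partial_t\ln\pi_t$, $f_t^\perp$ is its component orthogonal to all functions of the form $p(\bm v)+q(\bm h)$, and the norms and projections refer to $\pi_t$.
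\end{theorem}
The proof is given in Appendix~\ref{app:slow}.
If the marginalized layer is selected by a fair coin, both inequalities in~(\ref{eqn:two}) therefore hold strictly for all sufficiently large $K$ and all $N$.
The closest earlier result is that of Berg, Zhu, and Clayton~\cite{BZC}.
For a fixed distribution, they showed that averaging the conditional expectations over all updates of a Gibbs sweep lowers the asymptotic variance.
Theorem~\ref{theo:slow} controls the mean of the two separate variances, so it implies that one of the two ordinary mAIS methods is by itself better than AIS.

\section{Solvable Examples}
\label{sec:examples}

This section uses RBMs with one binary variable in each layer and the transitions in equation~(\ref{eqn:blocked}).
Every positive distribution of two binary variables is such an RBM.

\subsection{Variance and bias for small $K$}

Let $K=2$, and list the states in the order $(v,h)=(0,0),(0,1),(1,1),(1,0)$.
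In both examples, $P_0/P_1$ depends only on $h$, and $P_2/P_1$ depends only on $v$.
Consequently, $(v^{(2)},h^{(1)})$ follows $P_0$, and $W$ is the value of $P_2/P_0$ at this point.
We let $\eta\to0$.

First, take
\begin{align*}
P_0\propto(1,1,1,\eta^3),\qquad P_1\propto(1,\eta,\eta,\eta^3),\qquad P_2\propto(1,\eta,1,\eta^2).
\end{align*}
Then $\Var[W]=\sum P_2^2/P_0-1\to1/2$.
In mAIS, the path $\bm V=(0,1)$ has probability $\sim\eta/3$ and weight $\sim3/(4\eta)$.
Thus, $\Var[\Lambda]\to\infty$.

Next, take
\begin{align*}
P_0\propto(1,\eta,\eta,\eta),\qquad P_1\propto(1,1,1,\eta),\qquad P_2\propto(1,1,\eta,\eta^2).
\end{align*}
By convexity, $\E[F_{\ais}]-F\le\E[-\ln W]=\sum P_0\ln(P_0/P_2)\to\ln2$.
In mAIS, the path $(0,1)$ has probability tending to $1/4$ and weight $\sim\eta$.
Considering the event that all $N$ runs take this path, and using $-\ln z\ge-z$ on its complement, we obtain
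\begin{align*}
\E[F_{\mais}]-F\ge\big(4^{-N}+o(1)\big)\ln(1/\eta)-1\to\infty .
\end{align*}
Hence, Theorem~\ref{theo:defect} would be false, with any finite constant, if $R$ were replaced by the variance or the bias.

\subsection{Dependency on the choice of layer}

Let $v,h\in\{-1,+1\}$, $J>0$, $s:=\tanh J$, and $\pi_t\propto\exp\big(Jvh+\epsilon t(v-sh)\big)$.
At $t=0$, we have $\Pi f_0=\epsilon(1-s^2)v$ and $\Gamma f_0=f_0^\perp=0$.
By continuity, equations~(\ref{eqn:expansion}) and~(\ref{eqn:sigmas}) give
\begin{align*}
\lim_{\epsilon\to0}\lim_{K\to\infty}\frac{\Var[Z_{\rm V}]}{\Var[Z_{\ais}]}=1+s^2,
\end{align*}
and the same limit for the ratio of the biases.
Thus, the average over the layers in Theorem~\ref{theo:slow} cannot be omitted.
The theorem implies that a prescribed layer asymptotically loses at most a factor of two, and this example approaches that factor as $J\to\infty$.

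\section{Summary and Discussion}
\label{sec:summary}

This study has compared AIS and mAIS for general transition probabilities.
Compatibility is the exact condition on a stage under which marginalization is guaranteed to be harmless, which settles the problem posed in Ref.~\cite{YT}.
For Gibbs sampling, which lies outside this condition, marginalization increases the Hellinger-type error by at most a constant factor.
For slow annealing with blocked Gibbs sampling, at least one of the two marginalizations strictly improves both the variance and the bias.

Two questions remain.
The constant $3+2\sqrt2$ is optimal for the class in Theorem~\ref{theo:Gibbs}(a) with $m=1$, but it has not been shown to be optimal for the particular transition in equation~(\ref{eqn:blocked}).
In addition, the value of $K$ beyond which the advantage in Theorem~\ref{theo:slow} appears depends on the model and has not been estimated here.

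\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{theo:iff}}
\label{app:iff}

\textit{Part (a).}
Because $T_kg=\tau_kg$ for functions $g$ of $\bm v$, the $\bm v$ component $\bm V$ of the AIS path has the distribution of the mAIS path.
We show that
\begin{align}
\E[W\mid\bm V]=\Lambda(\bm V).
\label{eqn:RB}
\end{align}
Reference~\cite{YT} derives this identity from the conditional independence of the $\bm h^{(k)}$, which is not available here.

For any nonnegative $u(\bm x)$, the definitions give
\begin{align}
\Pi_{k-1}(w_ku)=\sum_{\bm h}\frac{P_k(\bm x)}{P_{k-1}(\bm v)}u(\bm x)=\lambda_k\Pi_ku .
\label{eqn:shift}
\end{align}
Take bounded nonnegative functions $g_1,\ldots,g_K$ of $\bm v$.
Define $u_K:=w_Kg_K$, $u_k:=w_kg_kT_ku_{k+1}$, and $\bar u_k:=\Pi_{k-1}u_k$.
By the Markov property,
\begin{align*}
\E\Big[W\prod_kg_k(\bm v^{(k)})\Big]=\sum_{\bm x}P_0(\bm x)u_1(\bm x)=\sum_{\bm v}P_0(\bm v)\bar u_1(\bm v).
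\end{align*}
The relation $\Pi_kT_k=\tau_k\Pi_k$ extends to all nonnegative functions by monotone convergence.
Together with equation~(\ref{eqn:shift}), it gives
\begin{align*}
\bar u_K=\lambda_Kg_K,\qquad \bar u_k=\lambda_kg_k\Pi_kT_ku_{k+1}=\lambda_kg_k\tau_k\bar u_{k+1}.
\end{align*}
This is the recursion that computes $\E[\Lambda\prod_kg_k(\bm v^{(k)})]$, so equation~(\ref{eqn:RB}) follows.
Because the runs are independent, $\E[Z_{\ais}\mid\bm V_1,\ldots,\bm V_N]=Z_{\mais}$, and Jensen's inequality proves the claim.
The choices $\Phi(z)=(z-Z)^2$ and $\Phi(z)=-\ln z$ give~(\ref{eqn:two}).

\textit{Part (b).}
Set $D:=T-\tau\Pi$ and
\begin{align*}
Q(f,g):=\|\Pp f\|^2+\|\Pp g\|^2+2\langle f,Dg\rangle .
\end{align*}
Incompatibility means that $\Pi D\ne0$ or $D\Pi\ne0$.
In the first case, choose $f=\Pi f$ and $g$ with $\langle f,Dg\rangle\neq0$.
Then $Q(cf,g)$ is a nonconstant affine function of $c\in\mathbb R$ and takes negative values.
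The second case is symmetric.
The form $Q$ is continuous and is unchanged when constants are added to $f$ or $g$.
Hence, there are bounded $f$ and $g$ of mean zero with $Q(f,g)<0$.

Take $P_0\propto Pe^{-\epsilon f}$ and $P_2\propto Pe^{\epsilon g}$. Uniformly over the paths,
\begin{align*}
W&=1+\epsilon\big(f(\bm x^{(1)})+g(\bm x^{(2)})\big)+O(\epsilon^2),\\
\Lambda&=1+\epsilon\big(\Pi f(\bm v^{(1)})+\Pi g(\bm v^{(2)})\big)+O(\epsilon^2).
\end{align*}
Because $P_0/P=1+O(\epsilon)$,
\begin{align*}
\Var[W]&=\epsilon^2\big(\|f\|^2+\|g\|^2+2\langle f,Tg\rangle\big)+O(\epsilon^3),\\
\Var[\Lambda]&=\epsilon^2\big(\|\Pi f\|^2+\|\Pi g\|^2+2\langle f,\tau\Pi g\rangle\big)+O(\epsilon^3).
\end{align*}
The difference is $\epsilon^2Q(f,g)+O(\epsilon^3)$, which is negative for small $\epsilon>0$.
For $z=1+O(\epsilon)$, we have $-\ln z=1-z+\frac12(z-1)^2(1+O(\epsilon))$. Therefore,
\begin{align*}
\E[F_{\ais}]-\E[F_{\mais}]=\frac{\epsilon^2Q(f,g)+O(\epsilon^3)}{2N},
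\end{align*}
with a remainder that is uniform in $N$. This difference is also negative.

\textit{Part (c).}
It suffices to find $f$ with $Q(f,f)<0$.
Now $\Pi D\Pi=0$.
For $f_0=\Pi f_0$ and $f_1=\Pp f_1$, the value of $Q(f,f)$ at $f=cf_0+f_1$ is affine in $c$, with slope $2\langle f_1,(T+T^*)f_0\rangle$.
If $Q(f,f)$ were never negative, we would thus have $\Pp(T+T^*)\Pi=0$.
Under either assumption on $T$, this gives $\Pp T\Pi=0$ and $\Pi T\Pp=0$; note that $T=T\Pi$ implies $\Pp T^*=0$.
The stage would then be compatible, which is a contradiction. $\square$

\subsection{Proof of Theorem \ref{theo:defect}}
\label{app:defect}

The argument is a real-variable analog of the Schwarz--Pick lemma, and equation~(\ref{eqn:defect}) is motivated by the Harnack comparison of Hilbert space contractions (see Ref.~\cite{BST}).
No result of that theory is needed.

Let $(\cdot,\cdot)$ and $|\cdot|$ denote the unweighted inner product and norm, $(a,b):=\sum_{\bm x}a(\bm x)b(\bm x)$.
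Multiplication by $\sqrt{P_k}$ maps the $P_k$-weighted space isometrically onto the unweighted one.
Under this map, $T_k$ becomes the contraction
\begin{align*}
S_kb:=\sqrt{P_k}\;T_k\big(b/\sqrt{P_k}\big),
\end{align*}
and $T'_k$ becomes $S'_k$. All stages now act on the same space.
Regrouping the factors of $\sqrt W$ gives
\begin{align}
B:=B_{\ais}=\big(\sqrt{P_0},\,S_1\cdots S_{K-1}\sqrt{P_K}\big).
\label{eqn:product}
\end{align}
Let $B'$ be the same quantity for AIS with the compatible transitions $T_k'$.
Theorem~\ref{theo:iff}(a), with $N=1$ and $\Phi(z)=-\sqrt z$, gives $B_{\mais}\ge B'$.

Define $a_0:=\sqrt{P_0}$, $a_k:=S_k'^*a_{k-1}$, $b_K:=\sqrt{P_K}$, and $b_k:=S_kb_{k+1}$.
Then $B=(a_0,b_1)\le|b_1|$ and $B'=(a_{K-1},b_K)\le|a_{K-1}|$.
Using equation~(\ref{eqn:defect}) and then the Cauchy--Schwarz inequality, we obtain
\begin{align}
B-B'&=\sum_{k=1}^{K-1}\big[(a_{k-1},b_k)-(a_k,b_{k+1})\big]
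=\sum_{k=1}^{K-1}\big(a_{k-1},(S_k-S_k')b_{k+1}\big)\nonumber\\
&\le\sqrt\kappa\sum_{k=1}^{K-1}\sqrt{|a_{k-1}|^2-|a_k|^2}\,\sqrt{|b_{k+1}|^2-|b_k|^2}\nonumber\\
&\le\sqrt{\kappa\,(1-|a_{K-1}|^2)(1-|b_1|^2)}
\le\sqrt{\kappa\,(1-B'^2)(1-B^2)} .
\label{eqn:pick}
\end{align}
If $B\le B'$, then $R_{\mais}\le R_{\ais}$.
Otherwise, equation~(\ref{eqn:pick}) forces $B<1$, and we can write $B=\tanh\theta$ and $B'=\tanh\theta'$.
Equation~(\ref{eqn:pick}) becomes $\sinh(\theta-\theta')\le\sqrt\kappa$, or equivalently $e^{2(\theta-\theta')}\le C_\kappa$.
Hence,
\begin{align*}
R_{\mais}\le\frac{1-B'}{1+B'}=e^{-2\theta'}\le C_\kappa e^{-2\theta}=C_\kappa R_{\ais}.
\end{align*}

We turn to equation~(\ref{eqn:L1}).
Jensen's inequality gives $B\ge\exp(\E[\ln W]/2)$, and H\"older's inequality gives $1=\E[W]\le B^{2/3}\E[W^2]^{1/3}$.
Thus, $B\ge e^{-\delta/2}$ and $R_{\ais}\le\tanh(\delta/4)\le\delta/4$.
Set $Y:=\sqrt\Lambda-1$. Then
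\begin{align*}
\Var[Y]\le\E[Y^2]=2(1-B_{\mais})\le4R_{\mais}\le C_\kappa\delta .
\end{align*}
Because $\Lambda-1=2Y+Y^2$ has mean zero, $\Lambda-1=2(Y-\E[Y])+(Y^2-\E[Y^2])$.
After averaging over $N$ runs, the expected absolute values of the two terms are at most $2\sqrt{\Var[Y]/N}$ and $2\E[Y^2]$, respectively. $\square$

\subsection{Proof of Theorem \ref{theo:Gibbs}}
\label{app:Gibbs}

Take $T':=\Pi T\Pi$, which is compatible with $\tau$.
From $T-T'=\Pp T+\Pi T\Pp$,
\begin{align*}
|\langle f,(T-T')g\rangle|\le\|\Pp f\|\,\|\Pp Tg\|+\|\Pp T^*\Pi f\|\,\|\Pp g\|.
\end{align*}
Because $T^*$ is a contraction,
\begin{align*}
\|\Pp f\|^2+\|\Pp T^*\Pi f\|^2=\|\Pp f\|^2+\|T^*\Pi f\|^2-\|T'^*f\|^2\le\|f\|^2-\|T'^*f\|^2 .
\end{align*}
By the Cauchy--Schwarz inequality, the defect is therefore at most $\kappa$ whenever
\begin{align}
\|\Pp g\|^2+\|\Pp Tg\|^2\le\kappa\big(\|g\|^2-\|Tg\|^2\big)\quad\text{for all }g.
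\label{eqn:criterion}
\end{align}

\textit{Part (a).}
We use a classical estimate for products of projections~\cite{Halperin}.
Set $g_{m+1}:=\Pi g$ and $g_j:=M_jg_{j+1}$, so that $g_1=Tg$.
Because $\Pp g_{m+1}=0$, equation~(\ref{eqn:firm}) gives
\begin{align*}
\|\Pp Tg\|^2\le\|g_1-g_{m+1}\|^2\le m\sum_{j=1}^m\|g_j-g_{j+1}\|^2\le m\big(\|\Pi g\|^2-\|Tg\|^2\big).
\end{align*}
Adding $\|\Pp g\|^2\le m\|\Pp g\|^2$ yields equation~(\ref{eqn:criterion}) with $\kappa=m$.

\textit{Part (b).}
Let $G_i$ be the Gibbs update of site $i$ and $G:=n^{-1}\sum_iG_i$, so that $0\le G\le I$ and $T=G^\ell$.
By conditional independence, the projections $G_i$ of the components of $\bm h$ commute, and their product is $\Pi$.
This gives the Efron--Stein inequality~\cite{ES} in the form $\Pp\le\sum_i(I-G_i)=n(I-G)$.
With $c:=\ell/n$ and $L:=\ell(I-G)$, we have $c\Pp\le L$.
Inversion reverses the order of positive definite operators, so
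\begin{align*}
(I+L)^{-1}\le(I+c\Pp)^{-1}=I-\frac{c}{1+c}\Pp,
\qquad\text{that is,}\qquad
\Pp\le\Big(1+\frac n\ell\Big)L(I+L)^{-1}.
\end{align*}
Applying this to $g$ and $Tg$, we see that equation~(\ref{eqn:criterion}) follows from $(I+T^2)L(I+L)^{-1}\le I-T^2$.
Both sides are functions of $G$.
At a spectral value $\gamma\in[0,1]$, with $y:=\ell(1-\gamma)$, the inequality is equivalent to $\gamma^{2\ell}(1+2y)\le1$.
This holds because $\gamma^{2\ell}\le e^{-2y}$.

\textit{Part (c).}
We construct a sequence in which AIS leaves the state $v=0$ through one value of $h$ at each stage, whereas mAIS remains there.
Let $v\in\{0,\ldots,m\}$ and $h\in\{1,\ldots,K\}$. Set
\begin{align*}
c_j:=1-\frac{j}{m+1}\quad(0\le j\le m),\qquad q_j:=\frac{c_j}{m+1}\quad(1\le j\le m),
\end{align*}
so that $\sum_jq_j=m/(2(m+1))$.
Define $y_0:=0$ and $y_k>0$ by $y_k(y_k-y_{k-1})=1$.
The sequence is increasing, $y_1=1$, and $y_k^2-y_{k-1}^2=2-y_k^{-2}$.
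Hence, $y_k\to\infty$ and $y_k^2/k\to2$.

Take $P_k\propto p_k$, where $p_k=\eta>0$ except for the following values ($1\le j\le m$ and $1\le k\le K-1$):
\begin{gather*}
p_0(0,h)=1\ \ \text{for all }h,\qquad p_K(j,1)=q_j,\\
p_k(0,h)=1/\eta\ \ \text{for }h>k,\qquad p_k(0,k)=1,\qquad p_k(j,1)=q_jy_k^2/c_j^2 .
\end{gather*}
At stage $k$, let $M_j$ be the heat-bath update within the pair of states $\{(0,k),(j,1)\}$, leaving every other state fixed.

We first evaluate $B_{\ais}$ from equation~(\ref{eqn:product}).
In the unweighted space, $S_k^*=\hat\Pi\hat M_m\cdots\hat M_1$.
Here, $\hat M_j$ orthogonally projects the two coordinates $(0,k)$ and $(j,1)$ onto the line spanned by $(c_j,\sqrt{q_j}\,y_k)$, and $\hat\Pi$ projects the coordinates with a given $v$ onto the line spanned by $\sqrt{p_k(v,\cdot)}$.
As $\eta\to0$, the latter line converges to the span of the indicator of $\{h>k\}$ for $v=0$, and of $\{h=1\}$ for $v\geq1$.

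Let $e_k$ be the vector equal to $1$ at $(0,h)$ for $h>k$, equal to $\sqrt{q_j}\,y_k$ at $(j,1)$, and zero elsewhere.
Then $\sqrt{P_0}\to e_0/\sqrt K$.
The projection $\hat M_j$ maps $(c_{j-1},\sqrt{q_j}\,y_{k-1})$ to $(c_j,\sqrt{q_j}\,y_k)$, because
\begin{align*}
(c_{j-1}-c_j)c_j+q_j(y_{k-1}-y_k)y_k=q_j-q_j=0 .
\end{align*}
The limit of $\hat\Pi$ then removes the remaining value $c_m$ at $(0,k)$ and changes nothing else.
Thus, $S_k^*e_{k-1}\to e_k$, and
\begin{align*}
\lim_{\eta\to0}B_{\ais}=y_{K-1}\Big(\frac1K\sum_jq_j\Big)^{1/2}\longrightarrow\sqrt{\frac{m}{m+1}}\qquad(K\to\infty).
\end{align*}
In this iterated limit, $R_{\ais}\to1/C_m$.

Now consider mAIS for a fixed $K$.
It starts at $v=0$ with probability tending to one.
At stage $k$, it can leave $v=0$ only if it draws $h=k$, which has probability at most $\eta$.
Hence, the event $A$ that $v^{(k)}=0$ for all $k$ has probability tending to one.
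On $A$, the weight telescopes to $P_K(v=0)/P_0(v=0)$, which tends to zero.
The Cauchy--Schwarz inequality and $\E[\Lambda]=1$ give
\begin{align*}
B_{\mais}\le\sqrt{P_K(v=0)/P_0(v=0)}+\sqrt{1-\Pr(A)}\to0 .
\end{align*}
Therefore, $R_{\mais}\to1$, and $R_{\mais}/R_{\ais}$ approaches $C_m$. $\square$

\subsection{Proof of Theorem \ref{theo:slow}}
\label{app:slow}

We first expand the variance and bias for any continuously differentiable family of $\pi_t$-invariant transition matrices $T_t$ with positive entries.
The leading coefficient is known from the central limit theorem for $\ln W$~\cite{Beskos,Patel}.
Because moments of $W$ are needed here, we include the standard martingale argument.

The function $f_t$ has mean zero.
The series $u_t:=\sum_{r\ge0}T_t^rf_t$ is the unique mean-zero solution of $u_t-T_tu_t=f_t$, and it is continuously differentiable in $t$.
Define
\begin{align}
\sigma^2(t):=\|u_t\|^2-\|T_tu_t\|^2=\|f_t\|^2+2\sum_{r\ge1}\langle f_t,T_t^rf_t\rangle .
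\label{eqn:sigma}
\end{align}
We use the subscript $k$ for $t=k/K$.
Because $\ln w_k=f_k/K+O(K^{-2})$ and $u_{k+1}-u_k=O(K^{-1})$, uniformly over the paths,
\begin{align*}
\ln W=\frac1K\sum_{k=1}^{K-1}d_k+O(K^{-1}),\qquad d_k:=u_k(\bm x^{(k+1)})-(T_ku_k)(\bm x^{(k)}).
\end{align*}
The $d_k$ are uniformly bounded martingale differences.
Thus, $\ln W$ is uniformly bounded, and the Azuma--Hoeffding inequality gives $\E|\ln W|^p=O(K^{-p/2})$ for each fixed $p\geq1$.

The matrices $T_t$ contract total variation by a common factor less than one, and $P_k-P_{k-1}=O(K^{-1})$.
By induction, the distribution of $\bm x^{(k)}$ is within $O(K^{-1})$ of $P_k$, uniformly in $k$.
Hence, $\E[d_k^2]=\sigma^2(k/K)+O(K^{-1})$.
The orthogonality of the $d_k$ and $W-1=\ln W+O((\ln W)^2)$ now give
\begin{align*}
\Var[W]=\frac1K\int_0^1\sigma^2(t)\,dt+O(K^{-3/2}),\qquad \E[(W-1)^4]=O(K^{-2}).
\end{align*}
The sample mean $z:=Z_{\ais}/Z$ lies in a fixed compact subset of $(0,\infty)$ and satisfies $\E[(z-1)^4]\le3N^{-2}\E[(W-1)^4]$.
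It follows that $\E|z-1|^3=O((NK)^{-3/2})$.
Expanding $-\ln z$ to second order, we obtain, uniformly in $N$,
\begin{align}
\frac{NK}{Z^2}\Var[Z_{\ais}]=\int_0^1\sigma^2dt+O(K^{-1/2}),\qquad
2NK\big(\E[F_{\ais}]-F\big)=\int_0^1\sigma^2dt+O(K^{-1/2}).
\label{eqn:expansion}
\end{align}
These expansions apply to all three methods.
The pair $(f_t,T_t)$ is $(f_t,\Gamma\Pi)$ for AIS, and is replaced by $(\Pi f_t,\Pi\Gamma)$ and $(\Gamma f_t,\Gamma\Pi)$ on the two marginal spaces.

Next, fix $t$ and compare the three coefficients.
As in the usual analysis of two-block Gibbs sampling~\cite{LWK}, we use the correlations between the layers.
The singular value decomposition gives orthonormal bases $\{\phi_i\}$ and $\{\psi_i\}$ of the mean-zero functions of $\bm v$ and of $\bm h$, respectively, such that
$\Gamma\phi_i=s_i\psi_i$ and $\Pi\psi_i=s_i\phi_i$.
We have $0\le s_i<1$, because $s_i=1$ would imply $\phi_i(\bm v)=\psi_i(\bm h)$ for all $\bm v$ and $\bm h$.
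Set $a_i:=\langle f,\phi_i\rangle$ and $b_i:=\langle f,\psi_i\rangle$.
For an unpaired basis function, $s_i$ and the missing coefficient are set to zero.

The spans of $\{\phi_i,\psi_i\}$ are mutually orthogonal, so
\begin{align*}
\|f\|^2=\|f^\perp\|^2+\sum_i\frac{a_i^2+b_i^2-2s_ia_ib_i}{1-s_i^2},\qquad
\langle f,(\Gamma\Pi)^rf\rangle=\sum_ia_ib_is_i^{2r-1}\quad(r\ge1).
\end{align*}
The two marginal transitions have eigenvalue $s_i^2$ on $\phi_i$ and $\psi_i$, respectively.
On substitution into equation~(\ref{eqn:sigma}), the cross terms cancel, and
\begin{align}
\sigma_{\ais}^2=\|f^\perp\|^2+\sum_i\frac{a_i^2+b_i^2}{1-s_i^2},\qquad
\sigma_{\rm V}^2=\sum_ia_i^2\frac{1+s_i^2}{1-s_i^2},\qquad
\sigma_{\rm H}^2=\sum_ib_i^2\frac{1+s_i^2}{1-s_i^2}.
\label{eqn:sigmas}
\end{align}
Therefore,
\begin{align*}
\sigma_{\ais}^2-\frac{\sigma_{\rm V}^2+\sigma_{\rm H}^2}{2}=\|f^\perp\|^2+\frac{\|\Pi f\|^2+\|\Gamma f\|^2}{2}.
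\end{align*}
Together with equation~(\ref{eqn:expansion}), this proves both expansions.
The right-hand side is continuous in $t$ and vanishes only when $f_t=0$.
Because the path is nonconstant, $\Delta>0$. $\square$

\end{document}
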